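\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tr}{\mathit{tr}}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\cut}{\pr{cut}}
\newcommand{\notok}{\pr{notok}}
\newcommand{\derives}{\mathrel{\mbox{\texttt{:-}}}}
\newcommand{\Pmeta}{\Pi_{\mathit{meta}}}
\newcommand{\Pguess}{\Pi_{\mathit{guess}}}
\newcommand{\Pcheck}{\Pi_{\mathit{check}}}

\title{Integrating Guess and Check Programs with One Linear Order:\\
A Smaller Meta-Interpreter and a Short Correctness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eiter and Polleres showed that a fixed stratified disjunctive program can
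interpret any finite ground head-cycle free program, supplied rule by rule as
facts. Its answer sets encode those of the input, and a single designated
answer set signals that the input has none. This makes it possible to merge a
guess program and a co-NP check program automatically. We give a simpler
proof of this theorem, for the same inputs and in the same target language.
Our interpreter guesses only a linear order with a cut point, and one scan
tests both satisfaction of rules and well-founded support of literals. It has
20 rules in place of 42, and its answer sets can be described exactly by a
short argument. We also point out two slips in the arXiv version of the
original construction and show that our argument applies to it once they are
repaired.
\end{abstract}

\section{Introduction}

In answer set programming (ASP), a problem is solved by writing a logic
program whose answer sets~\cite{GL} are its solutions. Many problems on the
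second level of the polynomial hierarchy are most naturally described by two
programs. To evaluate $\exists X\forall Y\,\Phi$, for example, one lets a
program $\Pguess$ choose values for $X$ and a program $\Pcheck$ search for
values of $Y$ that falsify $\Phi$. The solutions are the answer sets $S$ of
$\Pguess$ for which $\Pcheck\cup S$ has \emph{no} answer set.

Eiter and Polleres~\cite{EP} showed how to turn such a pair into one
disjunctive program when $\Pcheck$ is ground and head-cycle free. Their main
theorem provides a polynomial, modular transformation, based on a fixed
meta-interpreter, which represents the absence of answer sets by a designated
answer set. The interpreter guesses a set of literals and then an order on
that set. It tests the conditions of Ben-Eliyahu and Dechter~\cite{BD} by
iterating separately over heads, positive bodies, negative bodies and the
rules for each literal. If a test fails, it applies the saturation technique
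of Eiter and Gottlob~\cite{EG}.

Several related constructions have appeared since. The closest is that of
Redl~\cite[Section~3.2]{Redl}, who simplifies the interpreter by using
conditional literals, a form of universal quantification in rule bodies. His
interpreter is for normal programs. It keeps both guesses and has 22 rules,
five of them for saturation. Gebser, Kaminski and Schaub~\cite{GKS} avoid the
guess of an order by counting the stages of a fixpoint computation; see
also~\cite{KRSW}. Their encoding handles weight constraints but not proper
disjunctions. It uses conditional literals and aggregates, and its input
includes the strongly connected components of the whole program.
Janhunen~\cite{Jan22} translates normal programs with oracles into
disjunctive programs.

In this paper we keep all the requirements of~\cite{EP}, including the plain
target language, and reduce what has to be verified.
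\begin{enumerate}
\item[\textbf{(1)}] \emph{One guess.} We guess a linear order on the literals
and one extra element, the \emph{cut}. The candidate answer set consists of
the literals below the cut. No truth assignment is guessed, and saturation
takes one rule.
\item[\textbf{(2)}] \emph{One scan.} A violated rule and an unsupported
literal become the same defect in the incidence graph of rules and literals,
namely a vertex whose outgoing arcs are all marked. One iteration replaces
four.
\item[\textbf{(3)}] \emph{One use of minimality.} Each linear order generates
a model of the transformed program, and every model contains one of these.
Since distinct linear orders are incomparable under inclusion, we can list
the answer sets and read off all parts of the theorem together.
\end{enumerate}
The tools are not new. Besides saturation and derivation
orders~\cite{BD,Fages}, we use the input format and the consistency rule
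of~\cite{EP}, and the usual iteration along a built-in order, as
in~\cite{EFLP,EP}. The cut is an order-theoretic form of the convention that
false atoms have rank $\infty$ in a level ranking~\cite{Nie,Jan23}. Our
contribution is the way these tools are combined, and the resulting proof.
The only outside result it uses is the Splitting Set Theorem.

Section~\ref{sec:prelim} fixes notation and characterizes answer sets by
orders. Section~\ref{sec:trans} presents the transformation and proves the
main theorem, and Section~\ref{sec:int} derives the integration of guess and
check programs. Section~\ref{sec:concl} concludes. The appendix treats the
original interpreter. All theorem and line numbers quoted from~\cite{EP}
refer to its arXiv version.

\section{Preliminaries}\label{sec:prelim}

A \emph{literal} is a function-free atom $a$ or its strong negation $\neg a$,
and $|a|=|\neg a|=a$. A \emph{program} is a finite set of rules $r$ of the
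form
\[
h_1\ \pr{v}\ \cdots\ \pr{v}\ h_k \derives b_1,\ldots,b_m,\
\pr{not}\ b_{m+1},\ldots,\pr{not}\ b_n.
\]
We write $H(r)=\{h_1,\ldots,h_k\}$, $B^+(r)=\{b_1,\ldots,b_m\}$ and
$B^-(r)=\{b_{m+1},\ldots,b_n\}$. These sets of literals may be empty and may
overlap. A rule with variables stands for its ground instances. As
in~\cite{EP}, inequality \texttt{!=} and a linear order \texttt{<} on
constants, say the lexicographic one, are built in and are evaluated during
grounding.

A set $S$ of ground literals \emph{satisfies} $r$ if it meets
$H(r)\cup B^-(r)$ or omits a member of $B^+(r)$. It is a \emph{model} of
$\Pi$ if it satisfies all rules of $\Pi$, and \emph{consistent} if it
contains no pair $a,\neg a$. The \emph{reduct} $\Pi^S$ consists of the rules
$r\in\Pi$ with $B^-(r)\cap S=\emptyset$, stripped of their negative bodies.
An \emph{answer set} of $\Pi$ is a consistent set $S$ that is a minimal model
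of $\Pi^S$~\cite{GL}.

Let \emph{depends on} be the least reflexive and transitive relation under
which each member of $H(r)$ depends on each member of $B^+(r)$, for all
$r\in\Pi$. A ground program is \emph{head-cycle free}, or an \emph{HDLP}, if
no two distinct literals in one head depend on each other.

We use the Splitting Set Theorem~\cite{LT} in the following form. Let
$\Pi_1,\Pi_2$ be ground programs, and let $U$ be a set of literals, closed
under complement, that contains all literals of $\Pi_1$ and no head literal
of $\Pi_2$. Obtain $\Pi_2[S]$ from $\Pi_2$ by evaluating in $S$ the body
conditions over $U$: rules with a false condition are deleted, and true
conditions are erased. Then the answer sets of $\Pi_1\cup\Pi_2$ are exactly
the sets $S\cup T$, where $S$ is an answer set of $\Pi_1$ and $T$ is an
answer set of $\Pi_2[S]$.

\begin{definition}\label{def:cert}
An \emph{ordering} for a ground program $\Pi$ is a linear order $\preceq$ on
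the literals occurring in $\Pi$ together with a new element $\cut$. Put
$S_\preceq=\{l\mid l\prec\cut\}$. A rule $r$ \emph{supports} a literal
$l\in S_\preceq$ if
\[
\text{(a) } b\prec l \text{ for all } b\in B^+(r),\qquad
\text{(b) } B^-(r)\cap S_\preceq=\emptyset,\qquad
\text{(c) } H(r)\cap S_\preceq=\{l\}.
\]
The ordering is a \emph{certificate} if $S_\preceq$ is a consistent model of
$\Pi$ and each of its members is supported by a rule of $\Pi$.
\end{definition}

The next lemma restates the characterization of Ben-Eliyahu and
Dechter~\cite{BD}. We include a proof.

\begin{lemma}\label{lem:cert}
The answer sets of an HDLP $\Pi$ are exactly the sets $S_\preceq$ for which
$\preceq$ is a certificate.
\end{lemma}

\begin{proof}
Let $\preceq$ be a certificate. Then $S=S_\preceq$ is a consistent model of
$\Pi^S$. Given $T\subsetneq S$, let $l$ be the least member of $S\setminus T$
and let $r$ support $l$. By (b), $r$ contributes a rule to $\Pi^S$. By (a)
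and (c), $T$ violates that rule. So $S$ is an answer set.

Conversely, let $S$ be an answer set. We list its members one at a time. Let
$W\neq\emptyset$ be the set of those not yet listed. Since dependence is a
preorder and $W$ is finite, there is a nonempty set $C\subseteq W$ of
mutually dependent literals that depend on no member of $W\setminus C$. By
minimality, $S\setminus C$ is not a model of $\Pi^S$, so some $r\in\Pi$ has
\[
B^+(r)\subseteq S\setminus C,\qquad B^-(r)\cap S=\emptyset,\qquad
H(r)\cap S\subseteq C.
\]
As $S$ satisfies $r$, the set $H(r)\cap S$ is nonempty. By head-cycle
freeness it is a singleton $\{l\}$. Since $l\in C$ depends on all of
$B^+(r)$, this body avoids $W\setminus C$ as well as $C$, so its members have
already been listed. List $l$ next; it is supported by $r$. When $S$ is
exhausted, append $\cut$ and then the remaining literals of $\Pi$. The result
is a certificate with $S_\preceq=S$.
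\end{proof}

\section{Meta-Interpreter Transformation}\label{sec:trans}

\subsection{Requirements}

Eiter and Polleres ask for a transformation $\tr$ from HDLPs to disjunctive
programs with the following properties, whose labels we keep. We say that
$S'$ \emph{encodes} the set $\{l\mid\pr{inS}(l)\in S'\}$.
\begin{description}
\item[T0] $\tr$ can be computed in polynomial time.
\item[T1] If $\Pi$ has an answer set, then the sets encoded by answer sets of
$\tr(\Pi)$ are exactly the answer sets of $\Pi$.
\item[T2] Otherwise, the only answer set of $\tr(\Pi)$ is a designated set
$\Omega$ that is easy to recognize.
\item[T3] $\tr(\Pi)$ is the union of a set $F(\Pi)$ of facts describing $\Pi$
and a program $\Pmeta$ that does not depend on $\Pi$.
\item[T4] $\tr(\Pi)=\bigcup_{r\in\Pi}\tr(\{r\})$ for nonempty $\Pi$.
Moreover, $\tr(\Pi)$ is stratified, that is, free of recursion through
\texttt{not}, and \texttt{not} is applied only to deterministic predicates,
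those that depend on no disjunctive rule.
\end{description}

\subsection{Input representation $F(\Pi)$}

Each ground literal and each ground rule is named by a constant, say its text
with a prefix telling which of the two it is. These names are distinct from
each other and from $\cut$. Following~\cite{EP}, $F(\Pi)$ contains, for every
$r\in\Pi$, the facts
\[
\begin{array}{ll}
\pr{lit}(\pr{h},l,r).\quad \pr{atom}(l,|l|). & \text{for } l\in H(r),\\
\pr{lit}(\pr{p},l,r). & \text{for } l\in B^+(r),\\
\pr{lit}(\pr{n},l,r). & \text{for } l\in B^-(r).
\end{array}
\]
The rule with empty head and empty body would leave no trace in $F(\Pi)$. We
therefore write it as $\derives\pr{not}\ z$, where $z$ is an atom reserved
for this purpose. In either form it excludes all answer sets. From now on,
every rule contains a literal.

\subsection{Meta-interpreter $\Pmeta$}

\paragraph{Step 1} The \emph{incidence graph} of $\Pi$ has the rules and the
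occurring literals as vertices, with arcs in both directions between a rule
and each of its literals. We build this graph, order the arcs leaving each
vertex by \texttt{<}, and collect the \emph{items} on which an ordering is
defined.
{\small
\begin{verbatim}
 1: arc(R,L) :- lit(T,L,R).
 2: arc(L,R) :- lit(T,L,R).
 3: notFirst(V,Y) :- arc(V,X), arc(V,Y), X<Y.
 4: notLast(V,X)  :- arc(V,X), arc(V,Y), X<Y.
 5: gap(V,X,Z)    :- arc(V,X), arc(V,Y), arc(V,Z), X<Y, Y<Z.
 6: item(L) :- lit(T,L,R).
 7: item(cut).
\end{verbatim}
}

\paragraph{Step 2} We guess an ordering \texttt{le} and read off the
candidate set.
{\small
\begin{verbatim}
 8: le(X,Y) v le(Y,X) :- item(X), item(Y).
 9: le(X,Z) :- le(X,Y), le(Y,Z).
10: inS(L)  :- le(L,cut), L!=cut.
\end{verbatim}
}

\paragraph{Step 3} An arc from a rule is marked if the literal at its end
does not make the rule satisfied. An arc from a true literal is marked if the
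rule at its end does not support it.
{\small
\begin{verbatim}
11: mark(R,L) :- arc(R,L), inS(L), not lit(h,L,R), not lit(n,L,R).
12: mark(R,L) :- arc(R,L), le(cut,L), not lit(p,L,R).
13: mark(L,R) :- arc(L,R), inS(L), lit(p,K,R), le(L,K).
14: mark(L,R) :- arc(L,R), inS(L), lit(n,K,R), inS(K).
15: mark(L,R) :- arc(L,R), inS(L), lit(h,K,R), inS(K), K!=L.
\end{verbatim}
}

\paragraph{Step 4} The guess is rejected if all arcs leaving some vertex are
marked, or if the candidate is inconsistent.
{\small
\begin{verbatim}
16: upto(V,X) :- mark(V,X), not notFirst(V,X).
17: upto(V,Y) :- upto(V,X), mark(V,Y), X<Y, not gap(V,X,Y).
18: notok :- upto(V,X), not notLast(V,X).
19: notok :- inS(L), inS(K), L!=K, atom(L,A), atom(K,A).
\end{verbatim}
}

\paragraph{Step 5} A rejected guess is saturated.
{\small
\begin{verbatim}
20: le(X,Y) :- notok, item(X), item(Y).
\end{verbatim}
}

\begin{definition}
Let $\Pmeta$ be the program on lines 1--20, and put
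$\tr(\Pi)=F(\Pi)\cup\Pmeta$.
\end{definition}

\subsection{Properties of $\tr(\Pi)$}

\begin{proposition}\label{prop:syntax}
The transformation $\tr$ satisfies \textbf{T0}, \textbf{T3} and \textbf{T4}.
Its output has neither constraints nor strong negation, and both the output
and its grounding can be computed in logarithmic space.
\end{proposition}

\begin{proof}
The facts $F(\Pi)$ are produced rule by rule, and $\Pmeta$ is fixed, with at
most four variables per rule. A constant number of pointers into $\Pi$
therefore suffices to write $\tr(\Pi)$ or its grounding. The listing has no
constraint and no strong negation. The predicates under \texttt{not} are
\texttt{lit}, \texttt{notFirst}, \texttt{notLast} and \texttt{gap}. They are
defined by $F(\Pi)$ and Step~1, which use neither negation nor
disjunction.\footnote{To have \texttt{not} only in rules whose whole body is
deterministic, one can define the negated conditions on lines 11, 12 and
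16--18 as five new predicates on arcs.}
\end{proof}

Let $D$ be the least model of $F(\Pi)$ together with Step~1, and let $P$ be
the reduct $\tr(\Pi)^D$. Splitting off $F(\Pi)$ and Step~1 leaves the same
program from $P$ as from $\tr(\Pi)$. Hence \emph{the answer sets of
$\tr(\Pi)$ are the minimal models of $P$}.

Without line~8, $P$ is a definite Horn program. For a set $X$ of atoms, let
$\mathrm{cl}(X)$ be the least model of this Horn program that contains $X$.

\begin{definition}
Put $\Omega=\mathrm{cl}(\{\notok\})$, and for each ordering $\preceq$ put
$M_\preceq=\mathrm{cl}(\{\pr{le}(x,y)\mid x\preceq y\})$.
\end{definition}

By line~20, $\Omega$ contains $\pr{le}(x,y)$ for all items $x,y$. Thus
$M_\preceq\subseteq\Omega$, with equality exactly when $\notok\in M_\preceq$.

\begin{lemma}\label{lem:check}
If $\preceq$ is a certificate, then $\notok\notin M_\preceq$, the relation
$\pr{le}$ in $M_\preceq$ is $\preceq$, and $M_\preceq$ encodes $S_\preceq$.
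For every other ordering, $M_\preceq=\Omega$.
\end{lemma}

\begin{proof}
First compute the closure without line~20. Line~9 adds nothing, and line~10
makes $\pr{inS}$ hold exactly on $S=S_\preceq$. Let $l$ occur in $r$.
\begin{itemize}
\item By lines 11--12, the arc $(r,l)$ is unmarked iff
$l\in S\cap(H(r)\cup B^-(r))$ or $l\in B^+(r)\setminus S$. So all arcs
leaving $r$ are marked iff $S$ violates $r$.
\item If $l\notin S$, the arc $(l,r)$ is unmarked. If $l\in S$, then by lines
13--15 it is unmarked iff (a) and (b) hold and $H(r)\cap S\subseteq\{l\}$.
But (a) and (b) keep $l$ out of the body of $r$, so they force $l\in H(r)$.
Thus $(l,r)$ is unmarked iff $r$ supports $l$.
\end{itemize}
By induction along \texttt{<}, lines 16--17 derive $\pr{upto}(v,x)$ iff
$(v,x)$ is an arc and all arcs $(v,y)$ with $y\leq x$ are marked. Every
vertex has an outgoing arc. So line~18 fires iff some vertex has only marked
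outgoing arcs, that is, iff $S$ violates a rule or has an unsupported member.
If it does not fire, all members of $S$ are head literals, and then line~19
fires iff $S$ is inconsistent.

Hence $\notok$ is derived iff $\preceq$ is not a certificate, and in that
case $M_\preceq=\Omega$. For a certificate, line~20 never applies, so the set
we have computed is $M_\preceq$.
\end{proof}

We can now prove the three assertions of~\cite[Theorem~2]{EP} for our
transformation.

\begin{theorem}\label{thm:main}
The transformation $\tr$ satisfies \textbf{T0}--\textbf{T4}, and for every
finite ground head-cycle free program $\Pi$:
\begin{enumerate}
\item $\tr(\Pi)$ has an answer set, and all its answer sets are subsets of
$\Omega$.
\item The answer sets of $\Pi$ are exactly the sets encoded by those answer
sets of $\tr(\Pi)$ that omit $\notok$.
\item $\Pi$ has no answer set iff $\Omega$ is the only answer set of
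$\tr(\Pi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $M_\preceq$ satisfies line~8 and is therefore a model of $P$.
Conversely, in any model $N$ of $P$, lines 8--9 make $\pr{le}$ a total
preorder on the items. Breaking ties gives an ordering $\preceq$ contained in
this preorder, and then $M_\preceq\subseteq N$. So the minimal models of $P$
are the minimal sets among the $M_\preceq$.

By Lemma~\ref{lem:check}, the sets $M_\preceq$ that come from certificates
are proper subsets of $\Omega$. They are pairwise incomparable, because
distinct linear orders on one set are. All other $M_\preceq$ equal $\Omega$,
and there is at least one ordering. Therefore the set of answer sets of
$\tr(\Pi)$ is
\[
\begin{cases}
\{M_\preceq\mid {\preceq}\text{ is a certificate}\}
  & \text{if a certificate exists,}\\
\{\Omega\} & \text{otherwise.}
\end{cases}
\]
By Lemmas~\ref{lem:cert} and~\ref{lem:check}, the first case occurs iff $\Pi$
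has an answer set, and the sets listed there omit $\notok$ and encode exactly
the answer sets of $\Pi$. This gives 1--3, \textbf{T1} and \textbf{T2}, with
$\Omega$ recognized by the atom $\notok$. Proposition~\ref{prop:syntax} gives
the rest.
\end{proof}

\begin{example}
The program $\{a\derives b.\quad b\derives a.\quad a\ \pr{v}\ c.\}$ has the
answer sets $\{a,b\}$ and $\{c\}$. The first has the single certificate
$a\prec b\prec\cut\prec c$. The second has two, since $a$ and $b$ may follow
$c\prec\cut$ in either order. The transformed program thus has three answer
sets. As in~\cite{EP}, the correspondence in \textbf{T1} need not be
one-to-one.
\end{example}

\section{Integrating Guess and co-NP Check Programs}\label{sec:int}

Let $\Pguess$ be a ground program and $\Pcheck$ an HDLP. After renaming, we
may assume that neither uses a predicate of $\Pmeta$. We pass the guess to
the interpreted program as input, in the spirit of~\cite{Redl,KRSW}. This
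leaves the rules of $\Pcheck$ unchanged, and we do not need the assumption
of~\cite{EP} that its head literals are absent from $\Pguess$.

\begin{definition}
Let $I$ contain $a$ and $\neg a$ for each atom $a$ occurring in $\Pcheck$,
with or without strong negation. Put
\[
\Pcheck'=\tr(\Pcheck)\ \cup\
\{\,f\derives l.\mid l\in I,\ f\in F(\{l.\})\,\}\ \cup\
\{\,\derives\pr{not}\ \notok.\,\}.
\]
\end{definition}

This program is computable from $\Pcheck$ in polynomial time. It yields the
integration result~\cite[Theorem~3]{EP}.

\begin{theorem}\label{thm:int}
For $\Pguess$ and $\Pcheck$ as above, restriction to the literals of
$\Pguess$ is a bijection from the answer sets of $\Pguess\cup\Pcheck'$ to
those answer sets $S$ of $\Pguess$ for which $\Pcheck\cup S$ has no answer
set.
\end{theorem}

\begin{proof}
Split along the set of all literals whose predicate does not occur in
$\Pmeta$. For an answer set $S$ of $\Pguess$, modularity gives
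\[
\Pcheck'[S]=\tr\bigl(\Pcheck\cup(S\cap I)\bigr)\cup
\{\,\derives\pr{not}\ \notok.\,\},
\]
apart from instances of $\Pmeta$ over additional constants, which never
apply. The program $\Pcheck\cup(S\cap I)$ is head-cycle free. It has an
answer set iff $\Pcheck\cup S$ has one, since the facts $S\setminus I$ are
consistent and concern other atoms. The constraint removes exactly the answer
sets that omit $\notok$. By Theorem~\ref{thm:main}, $\Pcheck'[S]$ therefore
has exactly one answer set if $\Pcheck\cup S$ has none, and has no answer set
otherwise.
\end{proof}

\section{Summary and Conclusion}\label{sec:concl}

A linear order with a cut records both an answer set and a derivation of it.
Making this the only guess, and checking it by one scan of the incidence
graph, reduces the theorem of Eiter and Polleres to computing one Horn
closure and comparing linear orders under inclusion.

Our aim was a simple proof. We have run no experiments and make no claim
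about solver performance. Ordering the false literals as well introduces
symmetries that an implementation would probably want to remove. They do not
affect the bijection in Theorem~\ref{thm:int}, where only $\Omega$ survives.

\appendix
\section{The Original Meta-Interpreter}

Nothing above depends on this appendix. Here $\tr$ and all line numbers refer
to the 42-line listing in Section~3.3 of the arXiv version of~\cite{EP}. Two
small repairs are needed before Theorem~2 of that paper holds for this
listing.

First, line~35 looks for a second true head literal through
\texttt{rule(L1,R)}, which by line~1 omits head literals that also occur in
the body. The HDLP $\{a\ \pr{v}\ b\derives b.\quad b.\}$ has only the answer
set $\{b\}$. Yet the guess $\pr{inS}(a)$, $\pr{inS}(b)$, $\pr{phi}(a,b)$ does
not derive $\notok$, and it yields an answer set encoding $\{a,b\}$. The
repair is to replace \texttt{rule(L1,R)} on line~35 by \texttt{lit(h,L1,R)}.

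Second, the definition of $\Omega$ drops lines 15--19 altogether. For
$\{a\derives\pr{not}\ b.\}$, line~16 then puts $\pr{ninS}(b)$ into every
answer set, although this atom is not in $\Omega$. The repair is to drop only
the disjunctive lines 15 and~18.

\begin{proposition}
With these two repairs, and with our convention for the empty rule,
assertions 1--3 of Theorem~\ref{thm:main} hold for the transformation
of~\cite{EP}.
\end{proposition}

\begin{proof}
Let $P$ be the reduct with respect to the unique answer set of $F(\Pi)$ and
lines 1--14 and 26--28. As before, the answer sets of $\tr(\Pi)$ are the
minimal models of $P$. Let $\mathrm{cl}$ be closure under $P$ without lines
15 and 18, so that $\Omega=\mathrm{cl}(\{\notok\})$. Let $E$ be the extension
of $\pr{hlit}$. If $r$ supports $l$, then $\pr{rule}(l,r)$ holds, so every
certificate has $S_\preceq\subseteq E$. For each ordering with
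$S=S_\preceq\subseteq E$, put $M_\preceq=\mathrm{cl}(G_\preceq)$, where
\[
G_\preceq=\{\pr{inS}(l)\mid l\in S\}\cup
\{\pr{ninS}(l)\mid l\in E\setminus S\}\cup
\{\pr{phi}(l,k)\mid k\prec l\prec\cut\}.
\]
The saturation lines 40--42 give $G_\preceq\subseteq\Omega$.

Compute the closure first without lines 40--42. Line~19 adds nothing. Every
occurring literal outside $E$ occurs in a body, so by line~16, $\pr{ninS}$
holds exactly on the occurring literals outside $S$. Line~17 fires iff $S$ is
inconsistent. By induction along \texttt{<}, lines 20--31 determine whether
$B^+(r)\subseteq S$, whether $H(r)\cap S=\emptyset$ and whether
$B^-(r)\cap S=\emptyset$. So line~32 fires iff $S$ violates a rule. For
$l\in S$ with $\pr{rule}(l,r)$, lines 33 and 36 detect exactly the failure of
(a), line~34 that of (b), and the repaired line~35 that of (c). By the same
induction for lines 37--38, line~39 fires iff a member of $S$ is unsupported.
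Thus for a certificate, $M_\preceq$ omits $\notok$ and agrees with
$G_\preceq$ on the atoms of $\pr{inS}$, $\pr{ninS}$ and $\pr{phi}$ over $E$.
In all other cases $M_\preceq=\Omega$. Either way, $M_\preceq$ satisfies
lines 15 and 18 and is a model of $P$.

Given any model $N$ of $P$, put $S=\{l\in E\mid\pr{inS}(l)\in N\}$. By
line~15, $N$ contains $\pr{ninS}(l)$ for all $l\in E\setminus S$. By lines
18--19, the relation ``$k=l$ or $\pr{phi}(l,k)\in N$'' is a total preorder on
$S$. Break ties, and append $\cut$ and then the other literals. This gives an
ordering with $G_\preceq\subseteq N$, hence $M_\preceq\subseteq N$. Distinct
sets $G_\preceq$ are incomparable, so the proof ends as for
Theorem~\ref{thm:main}.
\end{proof}

\end{document}
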